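\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Exact Edge Composition Needs a Quarter\\ of the Tensor Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensor product binds two unit vectors in $\R^d$ into an edge of dimension $d^2$, and a bilinear map composes consecutive edges exactly. We ask how far it can be compressed before this is lost. The answer is a factor of four. Any bilinear binding that composes edges exactly has dimension at least $d^2/4$, and the quaternionic outer product is the only one that attains this. The composition is not assumed to be associative, and the bound also holds for composing paths of any fixed length. Below the threshold, a binding of dimension $D$ that weights all code directions equally has relative mean-square composition error at least $(d^2-4D)/(d^2+2dD)$. Blockwise quaternionic products attain this value.
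\end{abstract}

\section{Intro}
A bind-and-sum graph embedding gives each vertex a code, binds two codes into an edge, and adds the edges. Qiu \cite{Qiu_Memory,Qiu_Graph} uses random unit vectors as codes and Smolensky's tensor product \cite{Smolensky} as the binding. Edges then compose by matrix multiplication, since $(ab^T)(bc^T)=ac^T$, but each takes $d^2$ coordinates. Qiu observes that every other bilinear binding is a compression of this one. He examines three of dimension $d$, namely the Hadamard product, convolution and circular correlation, and argues that they cannot compose edges built from continuous codes. This leaves the whole range between $d$ and $d^2$. What is the smallest compression of the tensor product that still composes edges, and how well can a smaller one do?

The closest earlier results concern unbinding, which recovers $b$ from $a$ and the edge $(a,b)$. If keys orthogonal to $a$ must return zero, the full tensor product is needed \cite{Qiu_HDC}. If only the correct key is used, much less is enough. In his work on Hurwitz's sum-of-squares problem, Hrube\v{s} \cite{Hrubes} constructs $O(d^{1.62})$ complex bilinear forms with $\sum_l f_l(a,b)^2=|a|^2|b|^2$. Polarizing gives $\sum_l f_l(a,e_j)f_l(a,b)=|a|^2b_j$, which is exact unbinding in subquadratic dimension. In dimension $d$, Hiratani and Sompolinsky \cite{HS} compute the unbinding error of blockwise complex, quaternion and octonion products, and their numerical optimization favors the octonions. Quaternion products and block matrix bindings also appear in \cite{QuatE,GHRR}, and Clarkson, Ubaru and Yang \cite{CUY} give sufficient dimensions for several standard schemes. We know of no earlier lower bound for edge composition that covers all bilinear bindings.

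In this paper we show that composition, unlike unbinding, has quadratic cost, and we find the constant. Exact composition needs dimension $d^2/4$ (Theorem \ref{thm:bound}), and equality forces the quaternions (Theorem \ref{thm:unique}). The number $d^2/4$ enters the proof as the threshold in the Golod--Shafarevich inequality \cite{GS}. A separate argument gives a sharp bound on the error of smaller bindings (Theorems \ref{thm:error} and \ref{thm:blocks}). The constructions are elementary, and our contribution is the proof that nothing does better.

\section{Notation and Terminology}
A \emph{spherical code} is a uniformly random unit vector in $\R^d$, where $d\ge2$. A \emph{binding} is a nonzero bilinear map $\psi:\R^d\times\R^d\to\R^D$, and $D$ is its \emph{memory}. As in \cite{Qiu_Memory}, graph operations must distribute over sums of edges, so they are multilinear. For $n\ge2$, we say that $\psi$ \emph{composes paths of length $n$} if some $n$-linear map $C:(\R^D)^n\to\R^D$ satisfies
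\begin{equation}\label{eq:def}
C\big(\psi(v_0,v_1),\psi(v_1,v_2),\dots,\psi(v_{n-1},v_n)\big)=\psi(v_0,v_n)
\end{equation}
for all unit vectors $v_0,\dots,v_n$. Both sides are real analytic, so it is equivalent to ask that \eqref{eq:def} hold with positive probability for independent spherical codes.

When $n=2$ we write $x\circ y$ for $C(x,y)$ and say that $\psi$ \emph{composes edges}. We assume nothing about associativity, about norms, or about the result of composing mismatched edges.

We write $\HH$ for the quaternions, with units $\mathbf{i},\mathbf{j},\mathbf{k}$, and $b^*$ for the conjugate transpose. Matrices and tensors carry the Frobenius norm.

\section{Quaternionic Embedding Overview}\label{sec:quat}
Let $d=4h$ and read each code as a column in $\HH^h$. The \emph{quaternionic outer product} is
\[
\psi(a,b)=ab^*\in M_h(\HH).
\]
Its memory is $4h^2=d^2/4$. A unit vector has $b^*b=1$, so
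\[
(ab^*)(bc^*)=ac^*,
\]
and paths of every length compose. Edges are directed, the conjugate transpose reverses them, and $a^*(ab^*)=b^*$ unbinds them. Mismatched edges are damped: for independent spherical codes, $E\|(ab^*)(b'c^*)\|^2=E|b^*b'|^2=4/d$. If $4\nmid d$, padding the codes with zeros gives memory $4\lceil d/4\rceil^2$.

\section{Exact Edge Composition}
Throughout this section $\psi$ composes paths of some length $n\ge 2$. We shall count, in two ways, the tensors that $\psi$ kills on every pair of adjacent factors. Small memory makes this space large, while composition makes it small.

\subsection{Null Edges}
Put $V=\CC^d$, and extend $\psi$, $C$ and the dot product multilinearly over $\CC$, with no conjugation. By homogeneity, \eqref{eq:def} becomes the polynomial identity
\begin{equation}\label{eq:hom}
C\big(\psi(v_0,v_1),\dots,\psi(v_{n-1},v_n)\big)=\psi(v_0,v_n)\prod_{l=1}^{n-1}\dprod{v_l}{v_l},
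\end{equation}
valid on all of $V$. A subspace of $V$ is \emph{isotropic} if the dot product vanishes on it. Such a subspace lies in its own orthogonal complement, so its dimension is at most $d/2$.

\begin{lemma}[Null Edges]\label{lem:null}
The following statements hold:
\begin{enumerate}
\item If $e$ is a real unit vector, then $a\mapsto\psi(a,e)$ is injective on $V$.
\item If $a\in V$ is nonzero, then $\{b\in V:\psi(a,b)=0\}$ is isotropic.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\psi(a,e)=0$ for real unit vectors $a,e$. Paths that begin with $(a,e)$ give $\psi(a,c)=0$ for every unit $c$. Paths that end with $(a,c)$ then give $\psi=0$, a contradiction. So the real linear map $\psi(\cdot,e)$ is injective, and so is its complexification.

For the second claim, let $\psi(a,b)=0$ and apply \eqref{eq:hom} to $a,b,e,\dots,e$. This gives $\dprod{b}{b}\psi(a,e)=0$, and hence $\dprod{b}{b}=0$.
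\end{proof}

\subsection{Null Paths}
For $i<j$, let $\psi_{ij}:V^{\otimes N}\to\CC^D\otimes V^{\otimes(N-2)}$ apply $\psi$ to the factors in positions $i$ and $j$. Define
\[
J_N=\bigcap_{i=1}^{N-1}\ker\psi_{i,i+1}\subseteq V^{\otimes N},
\]
with $J_0=\CC$ and $J_1=V$. The next lemma is the quadratic case of the Golod--Shafarevich inequality \cite{GS}, whose short proof we include.

\begin{lemma}[Golod--Shafarevich]\label{lem:GS}
If $4D\le d^2$, then $\dim J_N\ge\lambda^N$, where $\lambda=\frac12\big(d+\sqrt{d^2-4D}\big)$.
\end{lemma}
\begin{proof}
Write $j_N=\dim J_N$. The space $J_{N+1}$ is the kernel of $\psi_{N,N+1}:J_N\otimes V\to \CC^D\otimes J_{N-1}$, so $j_{N+1}\ge dj_N-Dj_{N-1}$. With $\lambda'=d-\lambda\ge0$ we have $\lambda\lambda'=D$, and therefore
\[
j_{N+1}-\lambda j_N\ge\lambda'(j_N-\lambda j_{N-1}).
\]
Since $j_1-\lambda j_0=\lambda'\ge0$, all of these differences are nonnegative.
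\end{proof}

Composition forces $J_N$ to satisfy many more equations than the ones that define it.

\begin{lemma}[Transitivity]\label{lem:trans}
If $t\in J_N$, then $\psi_{ij}t=0$ whenever $i<j$ and $j-i\equiv1\pmod{n-1}$. For $n=2$ this covers every pair $i<j$.
\end{lemma}
\begin{proof}
Polarizing \eqref{eq:hom} in each interior vertex gives
\begin{equation}\label{eq:polar}
\sum C\big(\psi(x_0,p_1),\psi(q_1,p_2),\dots,\psi(q_{n-1},x_n)\big)
=2^{n-1}\psi(x_0,x_n)\prod_{l=1}^{n-1}\dprod{x_l}{y_l},
\end{equation}
where each $(p_l,q_l)$ ranges over $(x_l,y_l)$ and $(y_l,x_l)$. Every term on the left distributes the $n+1$ vectors $x_0,\dots,x_n$ among $n$ bindings, so it contains $\psi(x_{l-1},x_l)$ for some $l$.

Now suppose that $i_0<\dots<i_n$ and that $\psi_{i_{l-1}i_l}t=0$ for every $l$. Fix the $y_l$, regard both sides of \eqref{eq:polar} as linear maps of $x_0\otimes\dots\otimes x_n$, and apply them to positions $i_0,\dots,i_n$ of $t$. Every term on the left vanishes. So $\psi_{i_0i_n}t$ vanishes when contracted with arbitrary $y_1,\dots,y_{n-1}$, which means that it is zero. The lemma follows by induction on $j-i$, using the positions $i,i+1,\dots,i+n-1,j$.
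\end{proof}

\subsection{Symmetry Types}
We use standard facts about the symmetric group \cite[Lectures 4 and 6]{FH}. Under $S_N$, the space $V^{\otimes N}$ splits into isotypic components indexed by partitions $\mu=(\mu_1\ge\dots\ge\mu_d\ge0)$ of $N$. The component of type $\mu$ has dimension $f^\mu\dim\mathbb{S}_\mu V$, where $f^\mu\le N!/\prod_i\mu_i!$ and $\dim\mathbb{S}_\mu V\le(N+1)^{d^2}$. Also, fix a tableau of shape $\mu$. Its Young symmetrizer is nonzero on the irreducible representation of type $\mu$. That representation therefore has a vector which is symmetric in each row and survives antisymmetrization in the columns.

Given an integer $s\ge1$, let $Q_r$ be the projection of $V^{\otimes N}$ onto the components with $\mu_r\ge s$, along the others. For fixed $d$ and $s$, and $2\le r\le d$,
\begin{equation}\label{eq:count}
\dim\ker Q_r\le (N+1)^{O(1)}(r-1)^N.
\end{equation}
Indeed, there are at most $(N+1)^d$ partitions, and $N!/\prod_i\mu_i!$ counts words with $\mu_i$ copies of the letter $i$. If $\mu_r<s$, the letters $r,\dots,d$ occupy fewer than $ds$ places, so there are at most $(N+1)^{ds}(r-1)^N$ such words.

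The next lemma uses the classical link between Young diagrams and powers of determinantal ideals \cite{DEP}.

\begin{lemma}[Forbidden Types]\label{lem:types}
Let $1\le r,r'\le d$. Suppose there are no subspaces $U,U'\subseteq V$ of dimensions $r,r'$ with $\psi(U,U')=0$. Then there is an $s$ with the following property, for all $N$ and $N'$. If $t\in V^{\otimes N}\otimes V^{\otimes N'}$ satisfies $\psi_{pq}t=0$ for all $p\le N<q$, then $(Q_r\otimes Q_{r'})t=0$.
\end{lemma}
\begin{proof}
Work in the polynomial ring on the coordinates of $2d$ vectors $a_1,\dots,a_d$ and $c_1,\dots,c_d$. Let $I$ be the ideal generated by the coordinates of all $\psi(a_i,c_j)$. Let $\mathfrak a$ be generated by the $r\times r$ minors of $(a_1,\dots,a_d)$, and $\mathfrak c$ by the $r'\times r'$ minors of $(c_1,\dots,c_d)$. By hypothesis, $\mathfrak a\mathfrak c$ vanishes on the zero set of $I$. The Nullstellensatz gives an $s$ with $\mathfrak a^s\mathfrak c^s\subseteq I$.

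The tensors in the statement form a representation $B$ of $S_N\times S_{N'}$. We must show that it has no constituent of type $(\mu,\nu)$ with $\mu_r\ge s$ and $\nu_{r'}\ge s$. Suppose it has one. Fill the two diagrams with positions, row by row, and let $\mathcal A$ antisymmetrize the columns of both. Some $t\in B$ is symmetric in every row and has $\mathcal At\ne0$. Symmetric tensors are spanned by powers, so $t$ is a finite sum
\[
t=\sum_\kappa z_\kappa\,\tau(a^\kappa,c^\kappa),\qquad
\tau(a,c)=\bigotimes_{i}a_i^{\otimes\mu_i}\otimes\bigotimes_{j}c_j^{\otimes\nu_j}.
\]
For a polynomial $g$, put $\ell(g)=\sum_\kappa z_\kappa g(a^\kappa,c^\kappa)$. Then $\ell(f(\tau))=f(t)$ for every linear form $f$.

An element of $I$ of multidegree $(\mu,\nu)$ is a linear combination of terms of that multidegree, each a monomial times a coordinate of some $\psi(a_i,c_j)$. Such a term equals $f(\tau)$ for a linear form $f$ that factors through some $\psi_{pq}$ with $p\le N<q$. As $t\in B$, it follows that $\ell$ vanishes on these elements of $I$.

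On the other hand, choose a product $f$ of coordinate functionals with $f(\mathcal At)\ne0$. The polynomial $g=f(\mathcal A\tau)$ has multidegree $(\mu,\nu)$. Up to sign it is a product of minors, one for each column, with size equal to the length of that column. At least $s$ columns of $\mu$ have length at least $r$, and at least $s$ columns of $\nu$ have length at least $r'$. Hence $g\in\mathfrak a^s\mathfrak c^s\subseteq I$. But $\ell(g)=f(\mathcal At)\ne0$, a contradiction.
\end{proof}

The lemma also applies to two groups of positions inside a longer tensor, by expanding the remaining factors in a basis.

\subsection{Minimal Memory}
\begin{theorem}[Memory of Exact Composition]\label{thm:bound}
If a binding composes paths of length $n$ for some $n\ge2$, then its memory satisfies $D\ge d^2/4$.
\end{theorem}
\begin{proof}
Assume $4D\le d^2$, and put $u=\lfloor d/2\rfloor$. By Lemma \ref{lem:null}, we may apply Lemma \ref{lem:types} with $(r,r')=(1,u+1)$. Let $s$ be the integer it provides.

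Take $M=(n-1)(ds+N)$ positions. Call the first $(n-1)ds$ the head and the rest the tail. For each residue $\rho$ modulo $n-1$, consider the $ds$ head positions congruent to $\rho-1$ and the $N$ tail positions congruent to $\rho$. By Lemma \ref{lem:trans}, every $t\in J_M$ satisfies the hypothesis of Lemma \ref{lem:types} on these two groups. A partition of $ds$ into at most $d$ parts has $\mu_1\ge s$, so $Q_1$ is the identity on the head group. Hence $Q_{u+1}$, acting on the tail group, kills $J_M$.

The $n-1$ tail groups partition the tail. Combining Lemma \ref{lem:GS} with \eqref{eq:count},
\[
\lambda^{M}\le\dim J_M\le d^{(n-1)ds}\big((N+1)^{O(1)}u^N\big)^{n-1}.
\]
Letting $N\to\infty$ gives $\lambda\le u\le d/2$. By the formula for $\lambda$, this forces $4D=d^2$.
\end{proof}

Embeddings are often compared by cosine similarity, so one might ask only that $\psi(a,b)\circ\psi(b,c)$ be a nonzero multiple of $\psi(a,c)$ for all unit $a,b,c$. This saves nothing. The first claim of Lemma \ref{lem:null} holds with the same proof, for either argument of $\psi$. A linear map that is pointwise parallel to an injective one is proportional to it, so the multiplier depends on neither $a$ nor $c$. It is therefore a quadratic form in $b$ with no zero on the sphere, hence definite. After changing the inner product, and perhaps the sign of $\circ$, Theorem \ref{thm:bound} applies.

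\subsection{Uniqueness of the Quaternionic Binding}
\begin{theorem}[Equality Case]\label{thm:unique}
Suppose $\psi$ composes edges and $D=d^2/4$. Then $d=4h$ for an integer $h$. Moreover, there are an isometry $\R^d\cong\HH^h$ and a linear isomorphism $\R^D\cong M_h(\HH)$ under which $\psi(a,b)=ab^*$ and $\circ$ is matrix multiplication.
\end{theorem}
\begin{proof}
Here $d=2u$, $D=u^2$ and $\lambda=u$ for an integer $u$. Lemma \ref{lem:null} gives $D\ge d$, so $u\ge2$.

\emph{Step 1: there are subspaces $U,U'\subseteq V$ of dimension $u$ with $\psi(U,U')=0$.}
If not, Lemma \ref{lem:types} applies with $r=r'=u$. Cut $kN$ positions into $k$ consecutive groups of size $N$, and let $Q^{(i)}$ be $Q_u$ acting on group $i$. These projections commute. By Lemmas \ref{lem:trans} and \ref{lem:types}, $Q^{(i)}Q^{(j)}$ kills $J_{kN}$ for $i\neq j$. So $J_{kN}$ lies in the sum of the joint eigenspaces on which at most one $Q^{(i)}$ is nonzero, and
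\[
u^{kN}\le\dim J_{kN}\le k\,d^N\big((N+1)^{O(1)}(u-1)^N\big)^{k-1}.
\]
Letting $N\to\infty$ gives $u^k\le d(u-1)^{k-1}$, which is false for large $k$.

\emph{Step 2: composition is associative.}
By Lemma \ref{lem:null}, $U'$ is isotropic and equals $\ker\psi(a,\cdot)$ for each nonzero $a\in U$. Choose a basis $b_1,\dots,b_u$ of $U'$ and vectors $x_1,\dots,x_u$ with $\dprod{x_i}{b_j}=\delta_{ij}$. The $x_i$ form a basis of $V/U'$. For $a\in U$ and $b\in U'$, one of the two terms in \eqref{eq:polar} vanishes, leaving
\begin{equation}\label{eq:mult}
\psi(a,x)\circ\psi(b,c)=2\dprod{x}{b}\psi(a,c)\qquad(x,c\in V).
\end{equation}
Suppose $\sum_j\psi(b_j,c_j)=0$. Composing on the left with $\psi(a,x_i)$, for a nonzero $a\in U$, gives $\psi(a,c_i)=0$ and so $c_i\in U'$. Thus the kernel of $\psi:U'\otimes V\to\CC^D$ lies in $U'\otimes U'$. This kernel has dimension at least $2u^2-D=u^2$, so it equals $U'\otimes U'$. Hence $\psi(U',U')=0$, and we may take $U=U'$.

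Put $e_{ij}=\frac12\psi(b_i,x_j)$, which is nonzero because $x_j\notin U$. By \eqref{eq:mult}, $e_{ij}\circ e_{kl}=\delta_{jk}e_{il}$. These relations make the $u^2$ elements $e_{ij}$ linearly independent, so they identify $(\CC^D,\circ)$ with $M_u(\CC)$. Under this identification,
\begin{equation}\label{eq:rankone}
\psi(a,x)\text{ has rank at most one for }a\in U,\ x\in V.
\end{equation}
The real algebra $X=(\R^D,\circ)$ is therefore associative and central simple. By the theorems of Wedderburn and Frobenius, it is $M_u(\R)$ or $M_{u/2}(\HH)$.

\emph{Step 3: the binding is a column times a row.}
Fix a real unit vector $e$ and let $p=\psi(e,e)$, a nonzero idempotent of $X$. For real $b$ we have $\psi(e,b)\psi(b,e)=|b|^2p$. If $X=M_u(\R)$, choose $v\ne0$ with $pv=v$. Then $b\mapsto\psi(b,e)v$ injects $\R^{2u}$ into $\R^u$, which is impossible. So $X=M_h(\HH)$ with $d=4h$.

The space $U\cap\overline U$ is isotropic and spanned by real vectors, so it is zero. Hence $V=U\oplus\overline U$, and $e=a+\overline a$ for some $a\in U$. Then $p=\psi(a,e)+\overline{\psi(a,e)}$. Conjugation on $\CC^D$ is a semilinear algebra automorphism, so it preserves rank. By \eqref{eq:rankone}, $p$ has complex rank at most two, and so quaternionic rank one. Change basis so that $p$ is the first diagonal matrix unit of $M_h(\HH)$.

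From now on all codes are real. The matrix $\psi(a,e)=\psi(a,e)p$ is supported on its first column $\alpha(a)$, and $\psi(e,b)=p\psi(e,b)$ on its first row $\beta(b)$. We obtain
\[
\psi(a,b)=\alpha(a)\beta(b),\qquad \beta(b)\alpha(b)=|b|^2.
\]
In particular the real linear map $\alpha:\R^d\to\HH^h$ is injective, hence bijective. Use it to identify the two spaces, keeping the norm of $\R^d$.

\emph{Step 4: the row is the conjugate transpose.}
Polarizing $\beta(b)b=|b|^2$ gives $\beta(b)c+\beta(c)b=2\dprod bc$. Take $c=bq$ for a unit imaginary quaternion $q$. Since $\beta(bq)b=|bq|^2q^{-1}=-|bq|^2q$, the quaternion $(|b|^2-|bq|^2)q$ is real, and so it is zero. Right multiplication by each such $q$ is thus an isometry. Gram--Schmidt then gives a quaternionic basis in which $|b|^2=b^*b$. We pass to this basis, conjugating $X$ accordingly.

The real bilinear map $\gamma(b,c)=\beta(b)c-b^*c$ is alternating and satisfies $\gamma(b,cq)=\gamma(b,c)q$. So also $\gamma(bq,c)=\gamma(b,c)q$. Evaluating $\gamma(b\mathbf i,c\mathbf j)$ in the two possible orders gives $\gamma(b,c)\mathbf{ij}=\gamma(b,c)\mathbf{ji}$. Hence $\gamma=0$ and $\beta(b)=b^*$.
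\end{proof}

\section{Approximate Edge Composition}
We now turn to bindings too small to compose exactly. All spaces in this section are real.

\subsection{Error Norms}
A binding could hide its errors by shrinking the coordinates it gets wrong, so we fix a normalization. Write its coordinates as $a^TF_1b,\dots,a^TF_Db$. After discarding redundant coordinates and changing basis, we take the matrices $F_i$ to be orthonormal. Then $\psi(a,b)$ is the orthogonal projection of $a\otimes b$ onto $W=\operatorname{span}(F_i)$. Up to a scalar, the tensor product, Hadamard product, convolution and circular correlation already have this form. The \emph{composition error} is
\[
\epsilon(\psi)=\min_{\circ}\frac{E\|\psi(a,b)\circ\psi(b,c)-\psi(a,c)\|^2}{E\|\psi(a,c)\|^2},
\]
where $\circ$ ranges over all bilinear maps and $a,b,c$ are independent spherical codes. The denominator is $D/d^2$.

A binding can also lower its error by ignoring part of the code, which amounts to using a smaller $d$. To account for this, define its \emph{effective code dimension} $d_\psi$ by
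\[
L=\sum_iF_iF_i^T,\qquad R=\sum_iF_i^TF_i,\qquad d_\psi=\frac{2D^2}{\Tr L^2+\Tr R^2}.
\]
Since $\Tr L=\Tr R=D$, we have $d_\psi\le d$, with equality exactly when $L=R=(D/d)I$. In that case we call $\psi$ \emph{balanced}. It means that the expected squared norm of an edge is unchanged by conditioning on the code at either end. The four bindings just named are balanced, and they remain so if an argument is permuted.

\subsection{Memory and Error}
The factor four now comes from an inequality for three subspaces.

\begin{lemma}[Three Projections]\label{lem:three}
Let $P_1,P_2,P_3$ be orthogonal projections on a Euclidean space, and let $P$ project onto the sum of the ranges of $P_1$ and $P_2$. Then
\[
\Tr PP_3\le\tfrac43\big(\Tr P_1P_2+\Tr P_1P_3+\Tr P_2P_3\big).
\]
\end{lemma}
\begin{proof}
Put $Z=P-\frac43(P_1+P_2)$. As $\Tr ZP_3$ is at most the sum of the positive eigenvalues of $Z$, it suffices to bound that sum by $\frac43\Tr P_1P_2$.

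By the two-subspace decomposition \cite{Halmos}, the space is an orthogonal sum of lines and planes invariant under $P_1$ and $P_2$. On each plane, these project onto two lines at an angle with cosine $\theta\in(0,1)$. On the invariant lines $Z\le0$ and $P_1P_2\ge0$. On a plane, $\Tr P_1P_2=\theta^2$, the eigenvalues of $P_1+P_2$ are $1\pm\theta$, and those of $Z$ are $(-1\mp4\theta)/3$. The claim follows from $4\theta-1\le4\theta^2$.
\end{proof}

For $t\ge0$ define
\[
g(t)=1-\frac{(d+2)t}{d(t+2)}=\frac{2(d-t)}{d(t+2)}.
\]
This function is decreasing and convex.

\begin{theorem}[Memory--Error Tradeoff]\label{thm:error}
Every binding of memory $D$ satisfies $\epsilon(\psi)\ge g(4D/d_\psi)$. In particular, every balanced binding satisfies
\[
\epsilon(\psi)\ge\frac{d^2-4D}{d(d+2D)}.
\]
\end{theorem}
\begin{proof}
On $(\R^d)^{\otimes3}$, let $P_1,P_2,P_3$ apply the projection onto $W$ to the pairs of factors $(1,2)$, $(2,3)$ and $(1,3)$ respectively. Let $P$ be as in Lemma \ref{lem:three}. The two partial traces of the projection onto $W$ are $L$ and $R$, so
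\[
\Tr P_1P_2=\Tr RL,\qquad\Tr P_1P_3=\Tr L^2,\qquad\Tr P_2P_3=\Tr R^2.
\]
Using $2\Tr RL\le\Tr L^2+\Tr R^2$, the lemma gives
\begin{equation}\label{eq:trace}
\Tr PP_3\le2(\Tr L^2+\Tr R^2)=4D^2/d_\psi.
\end{equation}

We identify tensors with multilinear forms. For a coordinate $F=F_i$ and $1\le j\le d$, put
\[
F^{(j)}(a,b,c)=F(a,c)\,b_j,\qquad t_F=\sum_j\|PF^{(j)}\|^2.
\]
The tensors $F_i^{(j)}$ are an orthonormal basis for the range of $P_3$. By \eqref{eq:trace}, the average of $t_F$ over the $D$ coordinates is at most $4D/d_\psi$.

Fix any bilinear $\circ$. The $F$-coordinate of $\psi(a,b)\circ\psi(b',c)$ is $Y(a,b,b',c)$ for some $Y\in W\otimes W$. Let $S$ be the symmetrization of $Y$ in $b,b'$, and let $T(a,c)=\sum_jS(a,e_j,e_j,c)$. Each slice
\[
S_j(a,b,c)=S(a,b,e_j,c)=\tfrac12Y(a,b,e_j,c)+\tfrac12Y(a,e_j,b,c)
\]
lies in $W\otimes\R^d+\R^d\otimes W$, which is the range of $P$. Setting $z=\dprod TF$, we get
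\[
z=\sum_j\dprod{S_j}{F^{(j)}}=\sum_j\dprod{S_j}{PF^{(j)}}.
\]
Cauchy--Schwarz gives $z^2\le t_F\|S\|^2$ and $z^2\le\|T\|^2$.

For a symmetric matrix $A$ and a spherical code $b$, the standard moment formulas are $E\,b^TAb=\Tr A/d$ and $E(b^TAb)^2=\big((\Tr A)^2+2\|A\|^2\big)/\big(d(d+2)\big)$. Averaging over $a$ and $c$ as well,
\begin{align}
d^2E\big(Y(a,b,b,c)-F(a,c)\big)^2
&=\frac{\|T\|^2+2\|S\|^2}{d(d+2)}-\frac{2z}{d}+1\notag\\
&\ge\frac{(1+2/t_F)z^2}{d(d+2)}-\frac{2z}{d}+1\ \ge\ g(t_F).\label{eq:coord}
\end{align}
The last step minimizes over $z$. If $t_F=0$, then $z=0$ and the bound $g(0)=1$ follows from the first line. The relative error of $\circ$ is the average of the left side over the $D$ coordinates. Since $g$ is convex and decreasing, this average is at least $g(4D/d_\psi)$.
\end{proof}

\subsection{Block Bindings}
Take disjoint blocks of code coordinates, and read each block as a real, complex or quaternionic column. The corresponding \emph{block binding} is $\psi(a,b)=(a_1b_1^*,\dots,a_kb_k^*)$, where $a_l$ is the $l$th block of $a$. Its coordinate matrices have disjoint supports, so scaling each block normalizes it. The \emph{size} of a block is its real dimension.

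\begin{theorem}[Error of Block Bindings]\label{thm:blocks}
The following statements hold:
\begin{enumerate}
\item The error of a block binding is the average, over its $D$ coordinates, of $g(m)$, where $m$ is the size of the block that produces the coordinate.
\item With $k$ quaternionic blocks of size $m$, we have $D=km^2/4$, $d_\psi=km$ and $\epsilon(\psi)=g(m)$. Thus equality holds in Theorem \ref{thm:error}. The binding is balanced when $km=d$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a block of size $m$, compose by $\kappa$ times the matrix product. The output is $\kappa|b_l|^2a_lc_l^*$. Since $E|b_l|^2=m/d$ and $E|b_l|^4=m(m+2)/(d(d+2))$, the choice $\kappa=(d+2)/(m+2)$ gives each coordinate the relative error $E(\kappa|b_l|^2-1)^2=g(m)$.

Conversely, let $F$ be a coordinate of this block. If the index $j$ lies outside the block, then $F^{(j)}$ is orthogonal to both $W\otimes\R^d$ and $\R^d\otimes W$. So $t_F\le m$, and \eqref{eq:coord} shows that no composition does better. This proves the first claim.

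For the second, each coordinate matrix of a quaternionic block has four nonzero entries, equal to $\pm\frac12$, in distinct rows and columns. Summing gives $L=R=(m/4)I$ on each block, and the formulas follow.
\end{proof}

\section{Binding Comparison Summary}
The Hadamard product is the block binding with real blocks of size one. In the real Fourier basis, circular correlation, the binding used in \cite{HolE}, is a block binding with complex blocks of size two and at most two real blocks of size one. Theorem \ref{thm:blocks} therefore gives the following values, where $4\mid m$ and $m\mid d$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l c c}
Binding & Memory & Composition error\\ \hline
Hadamard product & $d$ & $\frac23-\frac{2}{3d}$\\
Circular correlation & $d$ & $\frac12+O(\frac1d)$\\
Element-wise quaternion product & $d$ & $\frac13-\frac{4}{3d}$\\
Quaternionic blocks of size $m$ & $dm/4$ & $\frac{2(d-m)}{d(m+2)}$\\
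Quaternionic outer product & $d^2/4$ & $0$\\
Tensor product & $d^2$ & $0$
\end{tabular}
\end{center}

Each of the three quaternionic rows is optimal among balanced bindings of the same memory. In particular, the least error of a balanced binding with $D=d$ tends to $1/3$. More generally, rearranging Theorem \ref{thm:error} shows that a balanced binding with error at most $\epsilon$ needs
\[
D\ge\frac{(1-\epsilon)d^2}{4+2\epsilon d},
\]
which has order $\min(d^2,d/\epsilon)$ for $\epsilon\le\frac12$.

\section{Discussion}
For spherical codes, exact edge composition survives the removal of three quarters of the tensor product, and no more. At that limit the composition has to be associative and the binding has to be quaternionic. Together with \cite{Hrubes}, this separates composition from unbinding by a polynomial factor in memory.

The choice of codes matters. Normalized Rademacher codes have the same norm in every block, so the element-wise complex or quaternion product composes their directed edges exactly with memory $d$. Our bounds give the cost of allowing every unit vector to be a code. They concern a single path, so this cost arises before any crosstalk from superposition, and we make no claim about the number of edges a sum can hold.

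Some questions remain. When $4\nmid d$, we have located the least memory only between $d^2/4$ and $4\lceil d/4\rceil^2$. We have classified the extremal bindings only for paths of length two, and we have shown that the error bound is attained only at the dimensions in Theorem \ref{thm:blocks}. Finally, we do not know how much memory is saved if exact composition may be a polynomial of higher degree.

\end{document}
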